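# Minimizing the Lifetime Shortfall under Age-Dependent Mortality

Claude

*Autonomous unpublished manuscript*

**Abstract:** An individual consumes at a constant rate, invests without constraints in a Black–Scholes market, and minimizes an expected penalty of her lifetime minimum wealth. Bayraktar and Young (2007, 2009) showed that, under a constant hazard rate, every penalty leads to the strategy that minimizes the probability of lifetime ruin.

We allow any continuous, strictly positive survival function. For every non-negative, non-increasing, left-continuous penalty with finite value, an optimal strategy exists in the weak sense and obeys a feedback rule. The rules for lifetime shortfall and lifetime ruin agree *if and only if* the lifetime is exponential. If the lifetime has a positive, log-concave density, as under the Gompertz law, we give sharp bounds on the optimal investment over all penalties. In that case, penalizing shortfall *strictly reduces* risky investment at every age from which the remaining lifetime is not exponential. For a log-convex density, the inequalities are reversed.

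## 1. Introduction

A retiree who finances consumption from her own savings risks outliving them. Young (2004) found the investment strategy that minimizes the probability of this event when the hazard rate is constant. That strategy borrows heavily at low wealth. One might blame the criterion, which treats a small deficit and a large one alike, and penalize the size of the deficit instead.

Bayraktar and Young (2009, Theorems 3.2 and 3.3) showed that this does not help: the same strategy minimizes the expected lifetime shortfall. Bayraktar and Young (2007, Theorem 2.5) obtained this identity for every non-increasing penalty of lifetime minimum wealth, and they allowed wealth-dependent consumption. These are the results closest to ours, and both assume an exponential lifetime. So do Cohen and Young (2016), who penalize running wealth. The expected largest shortfall also appears in benchmark tracking, with exponential discounting up to a fixed horizon (Bo, Liao, and Yu, 2021), and in retirement timing (Bo, Huang, and Zhang, 2026). For the probability of ruin, Milevsky, Moore, and Young (2006) and Moore and Young (2006) treat age-dependent hazard rates through a dual free-boundary problem. We know of no earlier comparison of the shortfall and ruin strategies under such mortality.

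In this paper, we keep the market and the constant consumption of Bayraktar and Young (2009) and allow any continuous, strictly positive survival function. We make three contributions.

(1) For each non-negative, non-increasing, left-continuous penalty $f$ with finite value, we reduce the problem to a ruin problem with a modified survival function. An optimal strategy exists in the weak sense. Every optimal strategy follows the same feedback rule $\pi^f$ while the penalty can still increase (Theorem 3.1).

(2) The identity of the shortfall and ruin strategies characterizes the exponential law (Theorem 3.3).

(3) Our main result, Theorem 3.5, replaces that identity with sharp bounds. Suppose the lifetime has a positive, log-concave density. At age $t$, wealth $w$, and minimum wealth $m$,
$$\pi^{\lambda_\infty}(w)\le \pi^f(t,w,m)\le \pi^\psi(t,w;m).$$
On the left is Young's strategy for the limiting hazard rate. On the right is the strategy that minimizes the probability of falling to $m$. The second inequality is strict unless the remaining lifetime is exponential. For a log-convex density, both inequalities are reversed. For an exponential lifetime, the bounds coincide and give the identity of Bayraktar and Young.

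We prove (3) with a comparison theorem for Black's equation for risk tolerance. Xia (2011) and Källblad and Zariphopoulou (2017) compare solutions of that equation with ordered terminal data. Our data lie on the ruin boundary, and the horizon is infinite. Our argument follows local extrema through time, in the spirit of Matano (1982).

Section 2 describes the model, solves the ruin problem in the form we need, and proves the comparison theorem. Section 3 treats general penalties, and Section 4 concludes. Two longer proofs are in the appendices.

## 2. Probability of Lifetime Ruin

In Section 2.1, we set up the model and solve the ruin problem for a general survival function. In Section 2.2, we study how the optimal strategy depends on that function.

### 2.1. Financial Market and Mortality

The riskless asset earns interest at rate $r>0$. The risky asset is a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$. The individual consumes at rate $c>0$. We write $t$ for her present age and $s$ for time elapsed. If she holds the amount $\pi_s$ in the risky asset, her wealth and minimum wealth satisfy
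$$dW_s=[rW_s+(\mu-r)\pi_s-c]\,ds+\sigma\pi_s\,dB_s,\quad W_0=w,\qquad M_s=m\wedge\min_{h\le s}W_h. \tag{2.1}$$

We use the weak formulation. A *strategy* consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$ for that filtration, and a progressively measurable $\pi$ with $\int_0^s\pi_h^2\,dh<\infty$ almost surely for all $s$.

Let $\mathcal G$ be the set of continuous, non-increasing, strictly positive functions on $[0,\infty)$ that tend to $0$. We give them the value $0$ at $\infty$. The individual's survival function is some $G\in\mathcal G$. Her remaining lifetime $\tau_d$ is independent of the filtration, and $\mathbf P(\tau_d>s)=G(t+s)/G(t)$. We call $G$ *exponential on* $[t_0,\infty)$ if it is a multiple of $e^{-\lambda t}$ there, for some $\lambda>0$.

We measure wealth by its distance below the safe level $c/r$. Put
$$\theta=\frac{\mu-r}{\sigma},\quad \delta=\frac{\theta^2}{2},\quad Z=\frac cr-W,\quad A=\frac cr-M,\quad u=\frac{\sigma^2}{\mu-r}\,\pi .$$
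Then
$$dZ_s=(rZ_s-2\delta u_s)\,ds-\theta u_s\,dB_s. \tag{2.2}$$
This equation is linear in $(Z,u)$, so strategies can be scaled. Let $\tau_b=\inf\{s\ge0:Z_s\ge b\}$.

The state-price density is $H_s=\exp(-(r+\delta)s-\theta B_s)$, and $HZ$ is a local martingale. We have $H_\infty=0$. Also, $\mathbf E\sup_sH_s<\infty$ by the maximal inequality, because $H^{1+r/\delta}$ is a martingale.

For $K\in\mathcal G$, define
$$\Psi^K(t,z)=\inf_u \mathbf E\,[K(t+\tau_1)\mid Z_0=z],\qquad z\le1. \tag{2.3}$$
The minimum probability that wealth falls to $x<c/r$ before death is
$$\psi(t,w;x)=\frac1{G(t)}\,\Psi^G\Big(t,\frac{c-rw}{c-rx}\Big).$$

Let $O=[0,\infty)\times(0,1)$. We prove the next theorem in Appendix A by the known duality with optimal stopping (Milevsky, Moore, and Young, 2006; Bayraktar and Young, 2011). We give the proof because we need the result for functions $K$ that are only known to be continuous.

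**Theorem 2.1.** *Let $K\in\mathcal G$ and $\Psi=\Psi^K$.*

*(i) $\Psi$ is continuous and is convex in $z$, with $\Psi(t,1)=K(t)$ and $\Psi=0$ for $z\le0$. On $O$, it is smooth, with $\Psi_z>0$ and $\Psi_{zz}>0$. There, $k=k^K:=\Psi_z/(z\Psi_{zz})$ satisfies*
$$\Psi_t+(r-\delta k)z\Psi_z=0,\qquad 0<k<r/\delta. \tag{2.4}$$

*(ii) Under every strategy, $\Psi(t+s\wedge\tau_1,Z_{s\wedge\tau_1})$ is a bounded submartingale. For $0<Z_0<1$, the rule $u_s=k(t+s,Z_s)Z_s$ defines a strategy up to $\tau_1$ that makes it a martingale.*

*(iii) If $\Psi_z(t,1-)=pK(t)$ for a finite constant $p$ and all $t\ge t_0$, then $K$ is exponential on $[t_0,\infty)$.*

Thus, the optimal investment for the ruin level $x$ is
$$\pi^\psi(t,w;x)=\frac{\mu-r}{\sigma^2}\,k^G\Big(t,\frac{c-rw}{c-rx}\Big)\Big(\frac cr-w\Big). \tag{2.5}$$

For $K(t)=e^{-\lambda t}$, Young (2004) found that $\Psi^K=e^{-\lambda t}z^{1+1/q}$ and $k^K\equiv q$. Here $q=q(\lambda)$ is the positive solution of $\lambda=(1+1/q)(r-\delta q)$. The function $q$ is a decreasing bijection from $(0,\infty)$ to $(0,r/\delta)$. We set $q(0)=r/\delta$ and $q(\infty)=0$, and we write
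$$\pi^\lambda(w)=\frac{\mu-r}{\sigma^2}\,q(\lambda)\Big(\frac cr-w\Big).$$

We record some properties for later use. By (2.3), $\Psi^K$ is monotone and positively homogeneous in $K$, and $\sup|\Psi^K-\Psi^L|\le\sup|K-L|$. For $0<z^*<1$, the function $K^*=\Psi^K(\cdot,z^*)$ lies in $\mathcal G$. Part (ii), optional sampling, and scaling give
$$\Psi^{K^*}(t,z)=\Psi^K(t,z^*z). \tag{2.6}$$
They also give, for $0<b<b'$ and every strategy with $Z_0\le b$,
$$\mathbf E\,K(t+\tau_{b'})\ge \mathbf E\,\Psi^K(t+\tau_b,b/b'). \tag{2.7}$$

The definition of $k$ and the $z$-derivative of (2.4) yield
$$z(\log\Psi_z)_z=\frac1k,\qquad (\log\Psi_z)_t=\delta zk_z-(r-\delta k)\Big(1+\frac1k\Big). \tag{2.8}$$
By equating mixed derivatives, we obtain Black's equation in the form
$$k_t+\delta k^2(z^2k_{zz}+2zk_z)+rzk_z=0. \tag{2.9}$$

We also use the *strong maximum principle* (Protter and Weinberger, 1984, Chapter 3). Suppose a non-negative classical solution of a homogeneous, linear, backward parabolic equation with smooth coefficients vanishes at a point. Then it vanishes at every point that can be reached from that one, within the domain, by moving in space and forward in time.

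### 2.2. Comparing Two Survival Functions

**Theorem 2.2.** *Let $K_1,K_2\in\mathcal G$, and write $k_i=k^{K_i}$.*

*(a) If $K_2$ is a concave function of $K_1$, then $k_1\le k_2$ on $O$.*

*(b) Let $0<z^*<1$. If $k_1(t,z^*)\le k_2(t,z^*)$ for all $t\ge t_0$, then $k_1\le k_2$ on $[t_0,\infty)\times(0,z^*]$.*

*Proof.* Suppose $k_1>k_2$ at a point $(t_1,z_0)$ of the region in question. Multiplying $K_2$ by a positive constant changes neither $k_2$ nor the hypotheses. We may, therefore, assume that $\Psi^{K_1}_z=\Psi^{K_2}_z$ at $(t_1,z_0)$. Define
$$D=\Psi^{K_1}-\Psi^{K_2},\qquad \ell=\log\big(\Psi^{K_1}_z/\Psi^{K_2}_z\big),\qquad \omega(t)=2-e^{-t}.$$
The functions $D_z$ and $\ell$ have the same sign, and $z\ell_z=1/k_1-1/k_2$. Hence, $D(t_1,\cdot)$ has a strict local maximum at $z_0$, and $\ell(t_1,\cdot)<0$ just to the right of $z_0$. We use three facts.

1. By convexity, $|D(t,z)|\le z(K_1(t)+K_2(t))$ for $0\le z\le1$. Consequently, each positive supremum considered below is attained.
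2. At an interior local maximum of $D(t,\cdot)$, we have $D_t\ge0$. At an interior local minimum, $D_t\le0$. Indeed, where $D_z=0$, (2.4) gives $D_t=\delta(k_1-k_2)z\Psi_z^{K_1}$, and $k_1-k_2$ has the sign of $-D_{zz}$.
3. Where $\ell_z=0$, (2.8) gives $\ell_t=\delta z(k_1-k_2)_z=-\delta k_1^2z^2\ell_{zz}$.

(a) The function $D(t,1)=K_1(t)-K_2(t)$ is a convex function of the monotone function $K_1(t)$. So, for some $T\in[0,\infty]$, it is non-increasing on $[0,T)$ and non-decreasing on $[T,\infty)$.

We claim that $D(t,\cdot)$ is non-increasing when $t\ge T$. Otherwise, $\omega(t)[D(t,z_2)-D(t,z_1)]$ has a positive maximum over $t\ge T$ and $0\le z_1\le z_2\le1$. At a maximizer, $z_1$ is $0$ or an interior local minimum, and $z_2$ is $1$ or an interior local maximum. The bracket, thus, has a non-negative lower right derivative in $t$. Because $\omega'>0$, a small increase in $t$ increases the product, a contradiction.

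Next, maximize
$$\omega(t)\min\{D(t,z_2)-D(t,z_1),\;D(t,z_2)-D(t,z_3)\}$$
over $t\ge0$ and $0\le z_1\le z_2\le z_3\le1$. The maximum is positive, so the claim shows that $t<T$ at a maximizer. Replace $z_2$ by a maximizer of $D(t,\cdot)$ on $[z_1,z_3]$. Then replace $z_1$ and $z_3$ by minimizers on $[0,z_2]$ and $[z_2,1]$. These changes do not lower the objective.

Now $z_2$ is an interior local maximum, $z_1$ is $0$ or an interior local minimum, and $z_3$ is $1$ or an interior local minimum. Both entries of the minimum are positive and have non-negative lower right derivatives in $t$. The factor $\omega$ again gives a contradiction.

(b) Here $z_0<z^*$. Maximize
$$\omega(t)\min\{D(t,z_2)-D(t,z_1),\;-\ell(t,z_3)\}$$
over $t\ge t_0$ and $0\le z_1\le z_2\le z_3\le z^*$, with $z_3>0$. The maximum is positive. At a maximizer, we may assume that $(z_1,z_2)$ maximizes the first entry for the given $t$ and $z_3$. Because $D_z(t,z_3)<0$, we have $z_1<z_2<z_3$. Thus, $z_2$ is an interior local maximum, so that $\ell(t,z_2)=0$. Also, $z_1$ is $0$ or an interior local minimum.

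Replace $z_3$ by a minimizer of $\ell(t,\cdot)$ on $[z_2,z^*]$; it exceeds $z_2$. At this point, $\ell_z=0$. That is clear if $z_3<z^*$. If $z_3=z^*$, minimality gives $\ell_z\le0$, and the hypothesis gives $\ell_z\ge0$. In either case, minimality then gives $\ell_{zz}\ge0$. By facts 2 and 3, both entries have non-negative $t$-derivatives, and we reach the same contradiction. $\square$

Suppose $G$ has a density $g=-G'$ that is positive on $(0,\infty)$ and is log-concave or log-convex there. Then $-(\log g)'(t+)$ is monotone, with a limit $\lambda_\infty\in[0,\infty]$. The hazard rate $g/G$ has the same limit, and so does $-t^{-1}\log G(t)$.

**Corollary 2.3.** *If $g$ is log-concave, then $k^G$ is non-increasing in $t$ and non-decreasing in $z$. If $g$ is log-convex, both directions are reversed. In either case, $k^G(t,0+)=q(\lambda_\infty)$.*

*Proof.* Let $g$ be log-concave and $h>0$. The derivative of $G(t)$ with respect to $G(t+h)$ is $g(t)/g(t+h)$, which is non-decreasing in $t$. Hence, $G$ is a concave function of $G(\cdot+h)$, and Theorem 2.2(a) gives $k^G(t+h,z)\le k^G(t,z)$.

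Given $(t_0,z^*)\in O$, choose $\lambda$ with $q(\lambda)=k^G(t_0,z^*)$. Theorem 2.2(b), applied to $G$ and $e^{-\lambda t}$, gives $k^G(t_0,z)\le k^G(t_0,z^*)$ for $z\le z^*$. For log-convex $g$, interchange the two functions in each comparison.

Thus, $k_0=k^G(t,0+)$ exists. By (2.8), $\log\Psi^G(t,z)/\log z\to1+1/k_0\in(1,\infty]$ as $z\downarrow0$. If $0<\lambda<\lambda_\infty$, then $G$ is at most a multiple of $e^{-\lambda t}$. It follows that $\Psi^G$ is at most a multiple of $z^{1+1/q(\lambda)}$, so $k_0\le q(\lambda)$. Likewise, $k_0\ge q(\lambda)$ if $\lambda>\lambda_\infty$. $\square$

## 3. Expected Lifetime Shortfall

In Section 3.1, we find the optimal investment for a general penalty. In Section 3.2, we determine when it agrees with the ruin strategy. In Section 3.3, we determine which of the two is more leveraged.

### 3.1. Optimal Investment for a General Penalty

For a non-increasing, left-continuous $f:\mathbf R\to[0,\infty)$, let
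$$V^f(t,w,m)=\inf_\pi\mathbf E\,f(M_{\tau_d}),\qquad m\le w<c/r.$$
We call $f$ a *penalty* if $V^f(0,m,m)<\infty$ for all $m<c/r$. This holds if $f(m)=O(|m|^\alpha)$ as $m\to-\infty$ for some $\alpha<1+\delta/r$. Indeed, $u=(r/\delta)Z$ makes $Z^{1+\delta/r}$ a martingale, so $\mathbf P(\tau_b<\infty)\le(Z_0/b)^{1+\delta/r}$. In particular, the *shortfall* $f(m)=(x-m)_+$, with $x<c/r$, is always a penalty.

A level $m<c/r$ is *active* if $f$ is not constant on $(-\infty,m]$. At an inactive level, every strategy is optimal. For the shortfall, all levels are active.

Write $z=c/r-w$, $a=c/r-m$, and $F(b)=f(c/r-b)$. For $b>a$, we have $A_{\tau_d}\ge b$ exactly when $\tau_b\le\tau_d$. Therefore,
$$V^f(t,w,m)=f(m)+\frac{v(t,z,a)}{G(t)},\qquad v(t,z,a)=\inf_u\int_{(a,\infty)}\mathbf E\,G(t+\tau_b)\,dF(b). \tag{3.1}$$

Define the *modified survival function* $G_a(t)=v(t,a,a)$. If $Z_0=a<b\le a'$, then $\Psi^G(t,a/a')\le\mathbf E\,G(t+\tau_b)\le G(t)$. Hence,
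$$[F(a')-F(a)]\,\Psi^G(t,a/a')\le G_a(t)-v(t,a,a')\le[F(a')-F(a)]\,G(t). \tag{3.2}$$

Let $G^n_a$ be the modified survival function for the step penalty $f_n=\min(n,2^{-n}\lfloor2^nf\rfloor)$. It is given by the finite recursion (B.1). We prove the following theorem in Appendix B.

**Theorem 3.1.** *Let $G\in\mathcal G$, and let $f$ be a penalty.*

*(i) If $m$ is active, then $G_a\in\mathcal G$, $G_a^n\to G_a$ uniformly, and*
$$v(t,z,a)=\Psi^{G_a}(t,z/a). \tag{3.3}$$
*In particular, for $m<w<c/r$, we can define*
$$\pi^f(t,w,m)=-\frac{\mu-r}{\sigma^2}\frac{V^f_w}{V^f_{ww}}=\frac{\mu-r}{\sigma^2}\,k^{G_a}\Big(t,\frac{c-rw}{c-rm}\Big)\Big(\frac cr-w\Big). \tag{3.4}$$

*(ii) An optimal strategy exists for every $t\ge0$ and $m\le w<c/r$. While $M_s$ is active, every optimal strategy satisfies $W_s<c/r$ and*
$$\pi_s=\pi^f(t+s,W_s,M_s)\,\mathbf 1_{\{W_s>M_s\}},\qquad ds\otimes d\mathbf P\text{-a.e.} \tag{3.5}$$

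The indicator in (3.5) imposes no restriction. By the occupation-times formula for $W-M$, every strategy vanishes almost everywhere on $\{W=M\}$.

We write $\pi^V$ for $\pi^f$ when $f$ is the shortfall. By (3.1), $\pi^V(t,w,m)=\pi^V(t,w,m\wedge x)$. For this penalty, we can say more.

**Corollary 3.2.** *If $G\in\mathcal G$ is strictly decreasing, then on each filtered space with a Brownian motion $B$, exactly one strategy minimizes the expected lifetime shortfall, up to null sets. It is adapted to the filtration of $B$.*

*Proof.* We may assume that $m\le x$, so the objective is $\mathbf EA_{\tau_d}$ plus a constant. Take an optimal $(Z,u)$. By (3.5), $0\le u\le(r/\delta)Z$, so $u$ is square-integrable on bounded time intervals. Let $\bar u$ be its optional projection onto the filtration of $B$. By linearity, $\bar Z_s=\mathbf E[Z_s\mid\mathcal F^B_\infty]$ solves (2.2) with control $\bar u$. Moreover, $\bar A_s\le\mathbf E[A_s\mid\mathcal F^B_\infty]$. Thus, $\bar u$ is optimal. As a functional of $B$, it can be used on any space.

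Now let $Z^1$ and $Z^2$ be optimal on the same space. The running maximum of their average is at most $(A^1+A^2)/2$. Equality holds at all times, by optimality, path continuity, and strict monotonicity of $G$. So $A^1$ and $A^2$ increase only when the ratios $\xi^i=Z^i/A^i\in(0,1]$ both equal $1$.

From any fixed time until $\xi^1$ and $\xi^2$ next agree, $H(\xi^1-\xi^2)$ is, therefore, a local martingale. It is dominated by $\sup H$ and has terminal value $0$, so $\xi^1=\xi^2$. Then $\log Z^1-\log Z^2$ has finite variation. This forces $u^1/Z^1=u^2/Z^2$ almost everywhere and, hence, $Z^1=Z^2$. $\square$

### 3.2. When the Shortfall and Ruin Strategies Agree

Fix $t_0\ge0$. We say that *the strategies agree* at an active level $m$ if
$$\pi^f(t,w,m)=\pi^\psi(t,w;m)\quad\text{for all }t\ge t_0\text{ and }m<w<c/r.$$

**Theorem 3.3.** *Let $G\in\mathcal G$, and let $f$ be a penalty. If $G$ is exponential on $[t_0,\infty)$, the strategies agree at every active level. Conversely, each of the following implies that $G$ is exponential on $[t_0,\infty)$:*

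*(a) The strategies agree on a non-empty open interval of active levels.*

*(b) $f(m)=(x-m)_+$, and the strategies agree at one level $m\le x$.*

*(c) $\log G$ is concave or convex, and the strategies agree at one active level.*

*Proof.* Agreement at $m$ means that $k^{G_a}=k^G$ for $t\ge t_0$. By (2.8), the ratio $\Psi_z^{G_a}/\Psi_z^G$ is then constant for $t\ge t_0$. Integration over $z\in(0,1)$ gives
$$G_a=C(a)\,G\quad\text{on }[t_0,\infty) \tag{3.6}$$
for some $C(a)>0$. Conversely, (3.6) implies agreement. If $G$ is exponential on $[t_0,\infty)$, then (3.6) follows directly from (3.1).

(a) Take $a<a'$ in the corresponding interval and $t\ge t_0$. Put $\xi=\Psi^G(t,a/a')/G(t)\le1$, and let $\Delta$ denote an increment from $a$ to $a'$. By (3.2), (3.3), and (3.6), $\xi\,\Delta F\le C(a)-C(a')\xi\le\Delta F$. Equivalently,
$$\Delta C+\xi\,\Delta F\le C(a')(1-\xi)\le\Delta C+\Delta F.$$
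In particular, $C+F$ is non-decreasing, so we can choose $a$ at which both $F$ and $C$ are differentiable. Divide by $a'-a$, and let $a'\downarrow a$. Because $\xi\to1$, we obtain
$$\frac{\Psi^G_z(t,1-)}{G(t)}=\frac{a\,[C'(a)+F'(a)]}{C(a)}.$$
The right side does not depend on $t$, so Theorem 2.1(iii) applies.

(b) For $a\ge c/r-x$, the measure $dF$ is Lebesgue measure on $(a,\infty)$. By scaling, $G_a/a$ is the same for all such $a$. If (3.6) holds for one of them, it holds for all, and (a) applies.

(c) Let $t>t_0$. One of the functions $s\mapsto G(t_0+s)/G(t_0)$ and $s\mapsto G(t+s)/G(t)$ dominates the other. Start from $Z_0=A_0=a$. Take a strategy that is optimal at the age with the larger function, and use it at the other age.

By (3.6), the minimum value of $v/G$ equals $C(a)$ at both ages. Hence, the two functions agree at $s=\tau_b$, almost everywhere for $d\mathbf P\otimes dF(b)$ on $b>a$. Because $C(a)>0$ and $\tau_b>0$, they agree at some $s\in(0,\infty)$. Thus, the concave or convex function $\log G$ has equal increments over $[t_0,t_0+s]$ and $[t,t+s]$. It is, therefore, affine on $[t_0,t+s]$, and $t$ was arbitrary. $\square$

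### 3.3. Leveraging

We first show that a constant upper bound on $k^G$ carries over to every penalty.

**Lemma 3.4.** *Let $G\in\mathcal G$, let $f$ be a penalty, and let $m$ be active. If $k^G\le\kappa$ on $[t,\infty)\times(0,1)$, then $k^{G_a}(t,\cdot)\le\kappa$.*

*Proof.* By (2.4), we may assume that $\rho=r-\delta\kappa>0$. At ages $t$ and above,
$$\Psi^G_t+\rho z\Psi^G_z=\delta(k^G-\kappa)z\Psi^G_z\le0.$$
Following the curve $dz/ds=\rho z$ up to $z=1$ gives
$$\Psi^G(s,e^{-\rho h})\ge G(s+h),\qquad s\ge t,\ h>0. \tag{3.7}$$

Let $0<z<ze^{\rho h}<a$, and take any strategy starting from $z$. The scaled process $e^{\rho h}Z$ first reaches $b>a$ at time $\tau'_b=\tau_{be^{-\rho h}}$. By (2.7) and (3.7),
$$\mathbf E\,G(t+\tau_b)\ge\mathbf E\,\Psi^G(t+\tau'_b,e^{-\rho h})\ge\mathbf E\,G(t+h+\tau'_b).$$
Integrate with respect to $dF(b)$ and minimize to get $v(t,z,a)\ge v(t+h,ze^{\rho h},a)$. Differentiation at $h=0$ yields $v_t+\rho zv_z\le0$. By (3.3) and (2.4), this is the assertion. $\square$

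We now come to the main result.

**Theorem 3.5.** *Suppose $G$ has a density $g$ that is positive on $(0,\infty)$. Let $f$ be a penalty, let $m$ be active, and let $t\ge0$ and $m<w<c/r$.*

*(a) If $g$ is log-concave, then*
$$\pi^{\lambda_\infty}(w)\le\pi^f(t,w,m)\le\pi^\psi(t,w;m). \tag{3.8}$$

*(b) If $g$ is log-convex, then*
$$\pi^\psi(t,w;m)\le\pi^f(t,w,m)\le\pi^{\lambda_\infty}(w). \tag{3.9}$$

*(c) In both cases, $\pi^f(t,w,m)=\pi^\psi(t,w;m)$ if and only if $G$ is exponential on $[t,\infty)$.*

*(d) In both cases, the two bounds are the infimum and the supremum of $\pi^f(t,w,m)$ over the penalties for which $m$ is active.*

*Proof.* By (2.5) and (3.4), we must compare $k^{G_a}$ with $k^G$ and with $q(\lambda_\infty)$.

*The lower bounds.* Suppose $L\in\mathcal G$ is strictly decreasing and $G(\cdot+s)$ is a concave function of $L$ for every $s\ge0$. Integrals and infima preserve concavity, so (3.1) shows that $G_a$ is a concave function of $L$. Theorem 2.2(a) then gives $k^L\le k^{G_a}$.

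If $g$ is log-convex, we can take $L=G$, because $g(t+s)/g(t)$ is non-decreasing in $t$. If $g$ is log-concave and $\lambda_\infty<\infty$, then $\lambda_\infty>0$ because $g$ is integrable. We can take $L=e^{-\lambda_\infty t}$, because $g(t+s)e^{\lambda_\infty t}$ is non-decreasing in $t$. If $\lambda_\infty=\infty$, the lower bound in (3.8) is $0$, and (2.4) suffices.

*The upper bound in (3.9).* Corollary 2.3 gives $k^G\le q(\lambda_\infty)$ on $O$. Apply Lemma 3.4.

*The upper bound in (3.8).* First, suppose $f$ is bounded. Fix $z^*\in(0,1)$, and put $G^*=\Psi^G(\cdot,z^*)$. Let $G^*_a$ be the modified survival function obtained by using $G^*$ in place of $G$. By (2.6) and Corollary 2.3,
$$k^{G^*}(s,z)=k^G(s,z^*z)\le k^G(t,z^*),\qquad s\ge t,\ 0<z<1.$$
Lemma 3.4, applied to $G^*$ at each age, gives
$$k^{G^*_a}(t,z)\le k^G(t,z^*),\qquad (t,z)\in O.$$
Because $k^G$ is non-decreasing in $z$, it follows that $k^{G_a^*}\le k^G$ for $z\ge z^*$. Theorem 2.2(b) extends this inequality to $z<z^*$.

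To pass to the limit, we use the criterion of Pratt (1964). By (2.8), $k^K(t,\cdot)\le k^G(t,\cdot)$ holds exactly when $\Psi_z^K/\Psi_z^G$ is non-decreasing in $z$. This means that $\Psi^K(t,\cdot)$ is a convex function of $\Psi^G(t,\cdot)$, a property that is preserved under uniform convergence of $K$ within $\mathcal G$.

As $z^*\uparrow1$, we have $G^*\to G$ uniformly. Because $f$ is bounded, $G_a^*\to G_a$ uniformly, too. Hence, $k^{G_a}\le k^G$. For unbounded $f$, apply this result to $f_n$, for which $m$ is active when $n$ is large, and use Theorem 3.1(i).

*Part (c).* Both $k^G$ and $k^{G_a}$ are smooth, positive solutions of (2.9). Their difference solves a homogeneous, linear, backward parabolic equation with smooth coefficients on $O$, and it has one sign. If it vanishes at a point of age $t$, the strong maximum principle shows that it vanishes on $[t,\infty)\times(0,1)$.

Moreover, $G(t)/g(t)=\int_0^\infty g(t+s)/g(t)\,ds$ is monotone in $t$, so $\log G$ is concave or convex. Both directions now follow from Theorem 3.3.

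*Part (d).* For $f=\mathbf 1_{(-\infty,x]}$ with $x<m$, we have $\pi^f(t,w,m)=\pi^\psi(t,w;x)$. This tends to $\pi^\psi(t,w;m)$ as $x\uparrow m$. By Corollary 2.3, it tends to $\pi^{\lambda_\infty}(w)$ as $x\to-\infty$. $\square$

**Corollary 3.6.** *Suppose $g$ is positive and log-concave on $(0,\infty)$, and $G$ is not exponential on $[t,\infty)$. Then the strategy that minimizes the expected lifetime shortfall below $x$ satisfies*
$$\pi^V(t,w,m)<\pi^\psi(t,w;m\wedge x),\qquad m<w<c/r.$$
*If $g$ is log-convex instead, the opposite strict inequality holds.* $\square$

**Example 3.7.** Take $r=0.02$, $\mu=0.06$, $\sigma=0.20$, and $c=1$, as in Bayraktar and Young (2009).

- *Constant hazard rate $0.04$.* Every penalty leads to the investment $(\sqrt2-1)(50-w)$. At wealth $10$, the individual holds about $16.6$ in the risky asset, so she borrows regardless of her penalty.
- *Gompertz hazard rate $\lambda_0e^{\eta t}$, with $\eta>0$.* Here $\log g(t)=\log\lambda_0+\eta t-\lambda_0(e^{\eta t}-1)/\eta$ is strictly concave, and $\lambda_\infty=\infty$. The shortfall strategy is strictly less leveraged than the ruin strategy at every age. By Theorem 3.5(d), at any given state with $w>0$, some penalty calls for no borrowing.
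- *Unknown hazard rate.* If $G(t)=\frac12e^{-0.02t}+\frac12e^{-0.06t}$, then $g$ is log-convex. The shortfall strategy is strictly more leveraged than the ruin strategy at every age.

## 4. Summary and Future Research

Among continuous, strictly positive survival functions, only the exponential makes the lifetime shortfall and lifetime ruin strategies identical. For positive log-concave and log-convex densities, we found the exact bounds on the optimal investment over all penalties of lifetime minimum wealth. Under Gompertz mortality, penalizing the size of the shortfall does reduce leveraging, which is the effect that Bayraktar and Young (2009) had sought.

Several questions remain. For a general penalty, we proved that (3.5) has an optimal solution and that it is necessary for optimality. We did not prove that its solution is unique. We also did not settle whether an increasing hazard rate alone implies the upper bound in (3.8). Borrowing constraints, wealth-dependent consumption, and penalties on wealth at death lie outside our results.

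## Appendix A. Proof of Theorem 2.1

Extend $K$ to negative ages by $K(t)=K(0)$, so that $t=0$ needs no separate treatment. For $y\ge0$, define
$$U(t,y)=\sup_{\tau\le\infty}\mathbf E\,[yH_\tau-K(t+\tau)], \tag{A.1}$$
in which $\tau$ ranges over the stopping times of $B$. Then $(y-K(t))_+\le U\le y$. The function $U$ is non-decreasing in $t$, with the modulus of continuity of $K$. It is convex and non-decreasing in $y$, and $U-y$ is non-increasing in $y$. Hence, the open set $\mathcal C=\{(t,y):y>0,\ U>y-K\}$ has sections $(0,\beta(t))$, with $K(t)\le\beta(t)\le\infty$.

The reward in (A.1) is continuous on $[0,\infty]$ and has an integrable supremum. Standard optimal stopping theory, therefore, gives the following facts (Karatzas and Shreve, 1998, Appendix D; Peskir and Shiryaev, 2006, Sections 2 and 7). The process $U(t+s,yH_s)$ is a supermartingale. The first exit time $\tau^*$ from $\mathcal C$ is optimal. In $\mathcal C$, the function $U$ is a smooth solution of
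$$U_t+\delta y^2U_{yy}-ryU_y=0. \tag{A.2}$$

*Step 1: $U_y(t,\cdot)$ runs from $0$ to $1$ on $(0,\beta(t))$.* Let $T$ be the exit time of $yH$ from a compact subinterval of $(0,\infty)$ that contains $y$. Then
$$U(t,y)\ge\mathbf E\,U(t+T,yH_T)\ge\mathbf E\,U(t,yH_T).$$
Because $H^{1+r/\delta}$ is a martingale, $U(t,\cdot)$ is a concave function of $y^{1+r/\delta}$; compare Dayanik and Karatzas (2003). It is also convex in $y$, so it is continuously differentiable on $(0,\infty)$.

If $\beta(t)<\infty$, it follows that $U_y\to1$ as $y\uparrow\beta(t)$. If $\beta(t)=\infty$, the same limit follows from convexity and $y-K\le U\le y$. At the other end, because $K>0$ and $H_\infty=0$, dominated convergence gives
$$U(t,y)/y\le\mathbf E\sup_s\big(H_s-K(t+s)/y\big)_+\to0\quad\text{as }y\downarrow0.$$

*Step 2: the Legendre transform.* The function $y^2U_{yy}\ge0$ solves (A.2). If it vanished at a point of $\mathcal C$, the strong maximum principle would make it vanish on that section, contrary to Step 1. Thus, $U_{yy}>0$ in $\mathcal C$. Define
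$$\Psi(t,z)=\sup_{y\ge0}[yz-U(t,y)],\qquad z\le1.$$
We identify this function with (2.3) in Step 3. Clearly, $\Psi=0$ for $z\le0$. From $\mathbf EH_\tau=1-r\mathbf E\int_0^\tau H_h\,dh$ and the continuity of $K$,
$$0\le U(t,y)-y+K(t)\le\mathbf E\sup_s\Big[K(t)-K(t+s)-ry\int_0^sH_h\,dh\Big]\to0\quad\text{as }y\to\infty.$$
Hence, $\Psi(t,1)=K(t)$. In $z$, the function $\Psi$ is finite, convex, and lower semicontinuous, so it is continuous. In $t$, it has the modulus of continuity of $K$.

For $0<z<1$, the maximizer is the unique $y\in(0,\beta(t))$ with $U_y=z$. By the implicit function theorem, $\Psi$ is smooth on $O$, with
$$\Psi_z=y,\qquad\Psi_{zz}=1/U_{yy},\qquad\Psi_t=-U_t.$$
Equation (A.2) becomes the equation in (2.4).

The function $U_t\ge0$ also solves (A.2). Because $\beta\ge K>0$, every later section of $\mathcal C$ can be reached from an earlier one. If $U_t$ vanished at a point, then $\Psi_t$ would vanish at all later ages, contrary to $0<\Psi\le K\to0$. Therefore, $\Psi_t<0$ on $O$, and $k<r/\delta$.

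*Step 3: verification.* While $0<Z<1$, Itô's formula and (2.4) show that $\Psi(t+s,Z_s)$ has drift
$$\Psi_t+(rZ-2\delta u)\Psi_z+\delta u^2\Psi_{zz}=\delta\,\Psi_{zz}\,(u-kZ)^2\ge0. \tag{A.3}$$
Let $\chi$ be smooth, convex, non-decreasing, and zero near $0$. Then $\chi(\Psi)$ is smooth for all $z<1$, and it has non-negative drift. By localization and continuity, it is a bounded submartingale up to $\tau_1$. Letting $\chi$ tend uniformly to the identity on $[0,\infty)$ gives the same property for $\Psi$.

The rule $u=kZ$ gives locally Lipschitz coefficients on $(0,1)$. Because $k$ is bounded, the solution exists until $\tau_1$ and does not reach $0$. By (A.3), it makes $\Psi$ a martingale. Under every strategy, the terminal value is $K(t+\tau_1)$, including when $\tau_1=\infty$. Hence, $\Psi=\Psi^K$, and (i) and (ii) are proved.

*Step 4: part (iii).* The hypothesis says that $\beta=pK$ on $[t_0,\infty)$. For $t\ge t_0$ and $0<y<\beta(t)$, continuity gives $yH_{\tau^*}=pK(t+\tau^*)$; both sides vanish if $\tau^*=\infty$. Thus, $U(t,y)=(1-1/p)\,y\,\mathbf EH_{\tau^*}$.

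The affine function $y'\mapsto\mathbf E[y'H_{\tau^*}-K(t+\tau^*)]$ touches $U(t,\cdot)$ from below at $y$, so $U_y=\mathbf EH_{\tau^*}$. It follows that $\Psi=yU_y-U=z\Psi_z/p$, and $\Psi=K(t)z^p$. Then $k$ is constant, and (2.4) shows that $K'/K$ is a negative constant on $[t_0,\infty)$. $\square$

## Appendix B. Proof of Theorem 3.1

We approximate $f$ by step functions, as do Bayraktar and Young (2007). Here the optimal strategy changes with the approximation, so we also need a compactness argument of the kind used by El Karoui, Nguyen, and Jeanblanc-Picqué (1987). We put $\Psi^0=0$.

For any strategy, define
$$R_s=-\int_0^sF(A_h)\,d_hG(t+h)+G(t+s)F(A_s)+v(t+s,Z_s,A_s).$$
Let $R_\infty$ be the first term with $s=\infty$. Then $R_0=G(t)V^f(t,w,m)$ and $\mathbf ER_\infty=G(t)\,\mathbf Ef(M_{\tau_d})$.

*Step 1: step penalties.* Suppose $F$ is a step function whose jumps in $(0,\infty)$ have sizes $\nu_i>0$ and occur at $b_1<\dots<b_j$. Set $b_0=0$, and define
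$$K_j=\nu_jG,\qquad K_i=\nu_iG+\Psi^{K_{i+1}}(\cdot,b_i/b_{i+1})\quad(1\le i<j). \tag{B.1}$$
These functions lie in $\mathcal G$. We claim that $v(t,z,a)=\Psi^{K_i}(t,z/b_i)$ for $b_{i-1}\le a<b_i$, and that $v=0$ for $a\ge b_j$.

Use this candidate in the definition of $R$. Between passage times of the levels $b_i$, the sum of the first two terms of $R$ is constant. By (B.1), $R$ does not jump at those times. Theorem 2.1(ii) then shows that $R$ is a bounded submartingale with limit $R_\infty$. It is a martingale if we use $u=k^{K_i}(t+s,Z/b_i)Z$ while $b_{i-1}\le A<b_i$, and $u=0$ after $\tau_{b_j}$. This proves the claim, and (2.6) yields (3.3).

*Step 2: existence.* Let $F_n$ and $v_n$ correspond to $f_n$, so that $F_n\uparrow F$. Fix the initial state. For $f_n$, Step 1 provides an optimal $u^n=k^nZ^n$ with $0\le k^n\le r/\delta$. Put
$$N^n_s=\int_0^sk^n_h\,dB_h,\qquad Q^n_s=\int_0^s(k^n_h)^2\,dh,\qquad I^n_s=\int_0^sk^n_h\,dh.$$
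Then $Z^n_s=z\exp(rs-2\delta I^n_s-\delta Q^n_s-\theta N^n_s)$.

Because the $k^n$ are uniformly bounded, these triples are tight in $C([0,\infty);\mathbf R^3)$. By Skorokhod's representation, we may assume that a subsequence converges almost surely, locally uniformly, to some $(N,Q,I)$. Uniform moment bounds show that $N$ and $N^2-Q$ are martingales in the filtration of the limit. Also, $Q_s=\int_0^s\hat k_h^2\,dh$ for a progressively measurable $\hat k$ with values in $[0,r/\delta]$. On an extension of the space, $N=\int\hat k\,dB$ for a Brownian motion $B$ (Karatzas and Shreve, 1991, Theorem 3.4.2).

The inequality $(I_{s'}-I_s)^2\le(s'-s)(Q_{s'}-Q_s)$ passes to the limit, so $I_s\le\int_0^s\hat k_h\,dh$. Therefore, the strategy $u=\hat kZ$ satisfies $Z\le\lim Z^n$. For this strategy,
$$\liminf_nF_n(A_s^n)\ge F(a)+\int_{(a,A_s)}dF(b).$$
Write $\tau_{b+}=\lim_{b'\downarrow b}\tau_{b'}$. Fatou's lemma gives
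$$G(t)\lim_nV^{f_n}(t,w,m)\ge G(t)F(a)+\int_{(a,\infty)}\mathbf E\,G(t+\tau_{b+})\,dF(b).$$
By letting $b'\downarrow b$ in (2.7), we get $\mathbf E\,G(t+\tau_{b+})=\mathbf E\,G(t+\tau_b)$. So the right side equals $G(t)\,\mathbf Ef(M_{\tau_d})$. Because $V^{f_n}\le V^f$, this strategy is optimal, and $V^{f_n}\uparrow V^f$. In particular, $v_n\to v$ pointwise. For $z\le0$, all these functions vanish, as the choice $u=0$ shows.

*Step 3: part (i).* The function $G_a$ is finite and non-increasing. It tends to $0$ by dominated convergence, applied to any strategy with finite cost at age $0$. If $m$ is active, then $G_a>0$ by (3.2).

For $K\in\mathcal G$, (2.4) and convexity give $|\Psi^K_t(t,z)|\le rK(0)/(1-z)$ on $O$. Thus, for fixed $a'>a$, the functions $v_n(\cdot,a,a')=\Psi^{G^n_{a'}}(\cdot,a/a')$ have a common Lipschitz constant. Their limit $v(\cdot,a,a')$ is continuous. By (3.2) and the right-continuity of $F$, it converges uniformly to $G_a$ as $a'\downarrow a$. Hence, $G_a\in\mathcal G$.

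The non-negative, monotone functions $G^n_a$ converge pointwise to a continuous limit that vanishes at infinity, so they converge uniformly. Equation (3.3) now passes to the limit.

*Step 4: the feedback rule.* Take any optimal strategy. Let $R^n$ be the process $R$ for this strategy and the penalty $f_n$. Each $R^n$ is a bounded submartingale by Step 1, and $R^n\uparrow R$ by Step 2. For every stopping time $T\le\infty$, monotone convergence and optimality give
$$R_0\le\mathbf ER_T\le\mathbf ER_\infty=R_0.$$
It follows that $R_T=\mathbf E[R_\infty\mid\mathcal F_T]$.

Fix rationals $s\ge0$ and $\varepsilon>0$. On the event that $M_s$ is active and $Z_s/A_s\in(\varepsilon,1-\varepsilon)$, let $T$ be the next exit time of $Z/A$ from that interval. Off that event, let $T=s$.

On $[s,T]$, the process $A$ is constant and $\mathcal F_s$-measurable. The increments of the martingale $R$ there are those of $h\mapsto\Psi^{G_{A_s}}(t+h,Z_h/A_s)$. Conditionally on $\mathcal F_s$, the drift (A.3) must vanish. Hence, $u_h=k^{G_{A_s}}(t+h,Z_h/A_s)Z_h$ almost everywhere on $[s,T]$.

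These countably many intervals cover the times at which $M$ is active and $0<Z<A$. On $\{Z=A\}$, we have $u=0$ almost everywhere by the occupation-times formula. Thus, $u/Z$ is bounded until $Z$ reaches $0$ or $M$ becomes inactive. Up to that time, $Z$ is a stochastic exponential with bounded coefficients, so it cannot reach $0$. This proves (3.5). $\square$
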